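# A SHORT CONVERGENCE PROOF FOR LINEARIZED BREGMAN ITERATIONS WITH A SMOOTH CONVEX ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ have full row rank, and let $J$ be a convex function with a cocoercive gradient. Cai, Osher and Shen proved that the linearized Bregman iteration with weight $\mu>0$ and step size $0<\delta<2/\|AA^T\|$ converges, at an explicit linear rate, to the minimizer of $\mu J(u)+\frac{1}{2\delta}\|u\|^2$ subject to $Au=f$. This paper gives a short, self-contained proof of that theorem, with the same step sizes and the same rate. The key estimate follows from one use of the hypothesis, one completed square, and the triangle inequality. It needs neither the secant matrices of the original proof nor the duality theory on which the later gradient descent interpretation rests.

**AMS subject classifications.** Primary 65K05; Secondary 65F22, 90C25.

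## 1. Introduction

Let $A\in\mathbb{R}^{m\times n}$ have full row rank, let $f\in\mathbb{R}^m$, and let $J:\mathbb{R}^n\to\mathbb{R}$ be convex, hence continuous. The problem

$$
\min_{u\in\mathbb{R}^n}\{J(u): Au=f\} \tag{1.1}
$$

selects a solution of least energy from a linear system. In compressed sensing, $J$ is the $\ell_1$ norm or a smooth approximation of it. Below, $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

### 1.1. Linearized Bregman Iteration

Fix $\mu,\delta>0$. The linearized Bregman iteration of [11, 15] starts at $u^0=p^0=0$ and sets

$$
\begin{cases}
u^{k+1}=\arg\min\limits_{u\in\mathbb{R}^n}\Big\{\mu\big(J(u)-J(u^k)-\langle u-u^k,p^k\rangle\big)+\frac{1}{2\delta}\big\|u-u^k+\delta A^T(Au^k-f)\big\|^2\Big\},\\[4pt]
p^{k+1}=p^k-\frac{1}{\mu\delta}(u^{k+1}-u^k)-\frac1\mu A^T(Au^k-f).
\end{cases} \tag{1.2}
$$

Suppose that $J$ is continuously differentiable and that its gradient is cocoercive, i.e., for some $\beta>0$,

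$$
\|\nabla J(u)-\nabla J(v)\|^2\le\beta\langle\nabla J(u)-\nabla J(v),u-v\rangle,\qquad\forall u,v\in\mathbb{R}^n. \tag{1.3}
$$

The main theorem of Cai, Osher and Shen [3, Theorems 3.2 and 3.3] states that, if $0<\delta<2/\|AA^T\|$, then $\{u^k\}$ and $\{p^k\}$ converge at the rate

$$
\eta=\max\{\|I-\delta AA^T\|,\ \|I-\gamma AA^T\|\}<1,\qquad\text{where}\quad\gamma=\frac{\delta}{1+\delta\beta\mu}, \tag{1.4}
$$

and that the limit of $\{u^k\}$ is the unique solution of

$$
\min_{u\in\mathbb{R}^n}\{H(u):Au=f\},\qquad H(u)=\mu J(u)+\frac1{2\delta}\|u\|^2. \tag{1.5}
$$

We prove all of these assertions. The difficulty lies in showing that the residual $Au^k-f$ shrinks by the factor $\eta$ at each step.

### 1.2. Earlier Proofs

The proof in [3] builds, at each step, a rank-one secant matrix depending on an auxiliary parameter. It bounds this matrix, inverts a shift of it, carries the bounds through a chain of matrix inequalities, and lets the parameter tend to zero. Steps with $u^{k+1}=u^k$ are treated separately.

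The simplest other proof known to us combines Yin's dual interpretation [14] with the theory of gradient descent. Let $\ell$ and $L$ be the least and greatest eigenvalues of $AA^T$. To reach the rate (1.4), one takes four steps.

1. Show that $G(y)=H^*(A^Ty)-\langle f,y\rangle$ is differentiable, where $H^*$ is the convex conjugate of $H$, and identify (1.2) with gradient descent on $G$; see [7, 14].
2. Use the duality between smoothness and strong convexity to show that $G$ is $\gamma\ell$-strongly convex with a $\delta L$-Lipschitz gradient; see, e.g., [5].
3. Combine these two properties into a single sharp inequality, by applying the Baillon–Haddad theorem to $G-\frac{\gamma\ell}{2}\|\cdot\|^2$; see [10, Theorem 2.1.12].
4. Deduce that $\|\nabla G\|$ contracts by the factor $\max\{1-\gamma\ell,\delta L-1\}=\eta$; see [13, Theorem 3.2].

This argument is brief only when those results are quoted. A recent simplification of the sharp analysis of gradient descent [2] concerns function values, and it still starts from inequalities of the kind in step 3. When $J$ is $C^2$, one can use the mean value theorem instead, but this does not directly cover the Huber energy to which [3] applies the theorem. The papers [4, 8, 9] treat nonsmooth energies and do not aim at the rate (1.4).

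### 1.3. The Present Proof

We subtract $\gamma A^T(Au^k-f)$ from the step $u^k-u^{k+1}$ *before* multiplying by $A$. The inequality needed for the remainder is then hypothesis (1.3) itself, so steps 1–3 are unnecessary. That inequality places the next residual in an explicit ball, and the triangle inequality gives the factor $\eta$ for all admissible step sizes at once.

The individual devices are standard. Subtracting a lower curvature bound is the idea behind step 3. The preservation of cocoercivity under $T\mapsto ATA^T$ can be found in [1, Chapter 4], and the description of cocoercivity by a ball in [6, 12]. Our contribution is their arrangement into a direct proof of Lemma 3.1, which we have not seen elsewhere. None of the cited results is used in our proofs.

### 1.4. Organization

Section 2 rewrites the iteration. Section 3 proves convergence and identifies the limit. Section 4 specializes the results to the energies used in compressed sensing.

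## 2. Reformulation

Write $r^k=Au^k-f$. The second line of (1.2) reads

$$
\mu(p^k-p^{k+1})+\frac1\delta(u^k-u^{k+1})=A^Tr^k. \tag{2.1}
$$

The strongly convex problem in the first line has a unique minimizer, characterized by

$$
0\in\mu\big(\partial J(u^{k+1})-p^k\big)+\frac1\delta(u^{k+1}-u^k)+A^Tr^k.
$$

By (2.1), this says that $p^{k+1}\in\partial J(u^{k+1})$. Put $k_0=0$ if $0\in\partial J(0)$, and $k_0=1$ otherwise. Then

$$
p^k\in\partial J(u^k),\qquad k\ge k_0. \tag{2.2}
$$

For differentiable $J$, this means $p^k=\nabla J(u^k)$.

## 3. Analysis of the Iteration

### 3.1. Convergence

We begin with the residual estimate, which corresponds to [3, Lemma 3.1].

**LEMMA 3.1.** *Let $J$ be convex and continuously differentiable, let (1.3) hold, and let $0<\delta<2/\|AA^T\|$. Then the number $\eta$ in (1.4) is less than $1$, and*

$$
\|r^{k+1}\|\le\eta\|r^k\|,\qquad k\ge k_0. \tag{3.1}
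$$

*Proof.* Let $L=\|AA^T\|=\|A\|^2$. The eigenvalues of $AA^T$ lie in $(0,L]$, and $0<\gamma<\delta<2/L$. Hence $\eta<1$.

Write $r=r^k$, $d=u^k-u^{k+1}$, $g=\mu(p^k-p^{k+1})$, and $e=d-\gamma A^Tr$. Since $A^Tr=g+d/\delta$ by (2.1), and $1/\gamma=1/\delta+\beta\mu$, we have

$$
e=\gamma(\beta\mu d-g)\qquad\text{and}\qquad e+\delta g=(\delta-\gamma)A^Tr.
$$

By the first identity and (2.2), hypothesis (1.3) says that $\langle e,g\rangle\ge0$. The second identity then gives $\|e\|^2\le(\delta-\gamma)\langle Ae,r\rangle$. With $t=(\delta-\gamma)L/2$, it follows that

$$
\|Ae\|^2\le L\|e\|^2\le2t\langle Ae,r\rangle,\qquad\text{and so}\qquad\|Ae-tr\|\le t\|r\|.
$$

Now apply the triangle inequality to

$$
r^{k+1}=r-Ad=\big((1-t)I-\gamma AA^T\big)r-(Ae-tr).
$$

It yields $\|r^{k+1}\|\le\max_\lambda\big(|1-t-\gamma\lambda|+t\big)\|r\|$, where $\lambda$ runs over the eigenvalues of $AA^T$. Since $\gamma\lambda+2t\le\delta L$,

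$$
|1-t-\gamma\lambda|+t=\max\{1-\gamma\lambda,\ \gamma\lambda+2t-1\}\le\max\{1-\gamma\lambda,\ \delta L-1\}\le\eta.\qquad\square
$$

As in [3], convergence follows by summing a geometric series.

**THEOREM 3.2.** *Let $J$ be convex and continuously differentiable, let (1.3) hold, and let $0<\delta<2/\|AA^T\|$. Then the sequences $\{u^k\}$ and $\{p^k\}$ in (1.2) converge at the rate $\eta<1$. More precisely, their limits $u^*$ and $p^*$ satisfy*

$$
\max\Big\{\frac1\delta\|u^k-u^*\|,\ \mu\|p^k-p^*\|\Big\}\le\frac{\|A\|\,\|r^{k_0}\|}{1-\eta}\,\eta^{k-k_0},\qquad k\ge k_0. \tag{3.2}
$$

*Proof.* For $k\ge k_0$, the two summands on the left of (2.1) have a nonnegative inner product, by (1.3) and (2.2). Hence neither is longer than their sum, and Lemma 3.1 gives

$$
\max\Big\{\frac1\delta\|u^k-u^{k+1}\|,\ \mu\|p^k-p^{k+1}\|\Big\}\le\|A^Tr^k\|\le\|A\|\,\|r^{k_0}\|\,\eta^{k-k_0}.
$$

Both sequences are therefore Cauchy, and summing from $k$ onward gives (3.2). $\square$

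The index $k_0$ accounts for a point left implicit in [3]. The proof there uses $p^0=\nabla J(u^0)$, which is the case $k_0=0$. In that case, (3.2) reproduces the bound on $\|u^k-u^*\|$ in [3], including its constant.

When $\nabla J(0)\ne0$, the rate is still $\eta$, but (3.1) can fail at $k=0$. For example, take $A=(1\ \ 0)$, $f=0$, $\mu=\delta=1$ and $J(u)=u(1)+\frac12\|u\|^2$. Then $r^0=0$ and $r^1=-\frac12$.

### 3.2. Minimization

We identify the limit in the generality of [3, Theorem 3.3], where $J$ need not be differentiable. The argument rests on the familiar fact that $\mu p^k+u^k/\delta$ stays in the range of $A^T$; compare [3] and [9, Corollary 2.9]. Testing only against the null space of $A$ avoids the bound on the multipliers used in [3].

**THEOREM 3.3.** *Let $J:\mathbb{R}^n\to\mathbb{R}$ be convex, and let $\mu,\delta>0$. If, in (1.2), $u^k\to u^*$ and $\{p^k\}$ is bounded, then $u^*$ is the unique solution of (1.5). In particular, this conclusion holds under the hypotheses of Theorem 3.2.*

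*Proof.* Summing (2.1) gives

$$
v^k:=\mu p^k+\frac1\delta u^k=-A^T\sum_{j=0}^{k-1}r^j. \tag{3.3}
$$

The sequence $\{v^k\}$ is bounded, and $r^j\to Au^*-f$. Dividing (3.3) by $k$ and letting $k\to\infty$ gives $A^T(Au^*-f)=0$. Since $A^T$ is injective, $Au^*=f$.

Every feasible point is thus of the form $u^*+h$ with $Ah=0$. For such $h$, (3.3) gives $\langle v^k,h\rangle=0$. By (2.2), for $k\ge k_0$,

$$
H(u^k+h)\ge H(u^k)+\langle v^k,h\rangle+\frac{\|h\|^2}{2\delta}=H(u^k)+\frac{\|h\|^2}{2\delta}.
$$

As $H$ is continuous, we obtain $H(u^*+h)\ge H(u^*)+\|h\|^2/(2\delta)$. This proves both minimality and uniqueness. $\square$

This completes the proof of the theorem stated in Section 1.1.

## 4. Application to Compressed Sensing

For $\epsilon>0$, the smoothed $\ell_1$ norm used in [3] is the Huber energy

$$
J_\epsilon(u)=\sum_{i=1}^nF_\epsilon(u(i)),\qquad
F_\epsilon(\xi)=\begin{cases}\xi^2/(2\epsilon),&|\xi|\le\epsilon,\\ |\xi|-\epsilon/2,&|\xi|>\epsilon.\end{cases}
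$$

The results above recover [3, Corollaries 4.1 and 4.2].

**COROLLARY 4.1.** *(a) Let $J=J_\epsilon$ and $0<\delta<2/\|AA^T\|$. Then $\{u^k\}$ converges to the unique solution of (1.5), and (3.2) holds with $k_0=0$ and $\beta=1/\epsilon$.*

*(b) Let $J=\|\cdot\|_1$. If $\{u^k\}$ converges, then its limit is the unique solution of (1.5).*

*Proof.* The derivative $F_\epsilon'$ vanishes at $0$, is nondecreasing, and is $1/\epsilon$-Lipschitz. Hence $k_0=0$ and

$$
\big(F'_\epsilon(\xi)-F'_\epsilon(\zeta)\big)^2\le\frac1\epsilon\big(F'_\epsilon(\xi)-F'_\epsilon(\zeta)\big)(\xi-\zeta),\qquad\xi,\zeta\in\mathbb{R}.
$$

Summing over coordinates gives (1.3), so (a) follows from Theorems 3.2 and 3.3. In (b), relation (2.2) gives $p^k\in[-1,1]^n$, so Theorem 3.3 applies. $\square$

Convergence for the unsmoothed $\ell_1$ norm is not part of the theorem of [3] and is not proved here; for that case, see [4, 8, 14].
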